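\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\RR{\mathbb R}
\newcommand\QQ{\mathbb Q}
\newcommand\WW{\mathbb W}
\newcommand\cU{\mathcal U}
\newcommand\cK{\mathcal K}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\eps{\epsilon}

\title{Optimality and failure of quadratic contracts for an agent with private signal: application to brokerage fees based on order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a scalar linear-quadratic contracting problem with risk-neutral parties and with unconstrained actions and payments. The agent privately observes a Brownian signal, and the contract is an arbitrary Borel function of the path of a noisy output. We bound the principal's value by means of a deterministic convex problem. The bound is attained if the principal wants the agent to react to the signal at least as strongly as he would on his own, or if the noise exceeds an explicit level. In these cases a quadratic contract, built from a Kalman filter, is optimal among all contracts, including the publicly randomized ones. In other cases quadratic contracts can be far from optimal. Consider the brokerage model of Alvarez and Nadtochiy with unbounded trading rates, a positive trading penalty for the broker, and fees that depend on the order flow but not on the price. As the noise level $\eps$ tends to zero, the smallest loss relative to the first best is of exact order $\eps^{4/3}\log^{2/3}(1/\eps)$ for quadratic fees, is $O(\eps^{10/7})$ for general fees, and is of exact order $\eps^{3/2}$ for publicly randomized fees.
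\end{abstract}

\section{Introduction}

In a continuous-time principal-agent problem, the principal commits to a payment that depends on an observed output, and the agent then chooses a hidden action that drives this output. In the model of \cite{HM}, the optimal contract is linear. More generally, if both parties see the same state, the method of \cite{San}, \cite{CPT} turns the principal's problem into a control problem for the agent's continuation value. Much less is known if the agent also observes a persistent signal that is hidden from the principal. His continuation value then depends on the signal, whereas its terminal value must not. Alvarez and Nadtochiy \cite{AN} single out this measurability constraint. They prove that an optimal contract exists within a compact family of continuous contracts, and they apply this to a broker whose client has a private trading signal. They leave open how to solve such a problem when the contracts are not restricted a priori, and what an optimal fee looks like.

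The related literature does not answer these questions. Kr\v sek and Possama\"i \cite{KP} prove the existence of randomized optimal contracts under tightness conditions, without describing them. Alvarez, Ekren and Huang \cite{AEH} treat the measurability constraint as a stochastic target when the private information is a constant type with two values. Their state contains one continuation value per type, so for a Brownian signal it would be infinite-dimensional. Abi Jaber and Villeneuve \cite{AV} obtain optimal linear contracts in Gaussian models with memory, in which the optimal effort is deterministic. Williams \cite{W11}, \cite{W15} treats hidden states by adding the agent's marginal value of the hidden state to the state variables. We use this variable too. However, it is delicate to prove optimality among all contracts in this way: see \cite{BKS}.

\smallskip

In the present paper we address the questions of \cite{AN} in the scalar linear-quadratic model with risk-neutral parties and no constraints on actions or payments. The output is $dZ_t=\pi_t\,dt+\eps\,dB_t$, and the private signal $W$ is a Brownian motion. On his own, the agent would choose $\pi_t=D_tW_t$, while the first-best action is $\lambda_tD_tW_t$. Here $D>0$ and $\lambda$ are deterministic. Our first main result (Theorem \ref{thm:main}) solves this problem if
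\[
(1-\lambda_t)\,t\int_t^TD_s^2\,ds<\eps^2,\qquad 0<t<T.
\]
This covers every noise level if $\lambda\ge1$. Under this condition, an optimal contract exists in the class of all Borel functions of $Z$. It is quadratic in $Z$, its coefficients are determined by a deterministic convex problem, and public randomization does not improve on it.

Our second main result (Theorem \ref{thm:small}) shows that some such condition is needed. It concerns the brokerage model of \cite{AN} with unbounded trading rates and with fees that do not depend on the price. A positive trading penalty for the broker gives $\lambda\in(0,1)$. As $\eps\to0$, the loss of the best quadratic fees then exceeds the optimal loss by a factor that grows at least like a power of $1/\eps$. The better fees make the client encode occasional quantized reports of his signal in the order flow. This is a contracting analogue of Witsenhausen's counterexample \cite{Wit}, in which quantization also beats linear strategies by an unbounded factor \cite{MS}. We find the exact order of the loss for quadratic fees and for publicly randomized fees. For general non-randomized fees we only locate it between $\eps^{3/2}$ and $\eps^{10/7}$. We do not claim that an optimal fee exists when $\eps$ is small.

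Both results rest on a relaxation that records only the first two moments of the sensitivity of the agent's action to the current signal. Incentive compatibility and a Cram\'er--Rao inequality bound the principal's loss from below by a convex functional of these moments. The Cram\'er--Rao step is a version of the filtering bound of Bobrovsky and Zakai \cite{BZ}. Under the above condition, a maximum principle shows that the minimizing sensitivity has zero variance, so that a quadratic contract attains the bound.

\smallskip

Section \ref{se:form} sets up the problem. Section \ref{se:relax} derives the relaxation and solves it. Section \ref{se:sol} constructs the optimal contract. Section \ref{se:broker} is devoted to brokerage fees. Two approximation arguments are deferred to the Appendix.

\section{Formulation of the optimal contract problem}\label{se:form}

Fix $T,\eps>0$. Let $(Z,W,U)$ be the canonical process on $C([0,T],\RR^3)$. Let $\WW$ be the measure under which $Z/\eps$, $W$, $U$ are independent standard Brownian motions, and let $\FF$ be the completed natural filtration. The process $Z$ is the output, $W$ is the private signal, and $U$ is a public randomization device. We write $H(\QQ|\QQ')$ for the relative entropy, and $H(\QQ):=H(\QQ|\WW)$. Integrals without limits are taken over $[0,T]$, and we often omit $dt$.

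\begin{definition}
The set $\cU$ of the agent's controls consists of all probability measures $\QQ$ with $H(\QQ)<\infty$ under which $(W,U)$ is an $\FF$-Brownian motion.
\end{definition}

By Girsanov's theorem (see \cite{Leo}), each $\QQ\in\cU$ has a progressively measurable action $\pi$ such that
\[
dZ_t=\pi_t\,dt+\eps\,dB_t,\qquad \eps^2H(\QQ)=\tfrac12\,\EE^\QQ\int\pi^2,
\]
where $(B,W,U)$ is a $\QQ$-Brownian motion. Every $\QQ$-martingale is a constant plus a stochastic integral with respect to $(B,W,U)$ \cite[Theorem III.5.24]{JS}.

\begin{definition}
A contract $\xi$ is a real Borel function of the path of $Z$. A randomized contract is a real Borel function of the path of $(Z,U)$. A contract is quadratic if it is an $L^2(\WW)$-limit of polynomials of degree at most two in finitely many values of $Z$.
\end{definition}

Let $F$ be an $L^2(\WW)$-limit of polynomials of degree at most two in $(Z,W,U)$. Then $\EE^\WW\exp(c|F|/\|F\|_{L^2(\WW)})\le C$ with universal constants $c,C>0$ (see \cite{Bog}). The entropy inequality $\EE^\QQ f\le H(\QQ)+\log\EE^\WW e^f$ therefore gives, with another universal $C$,
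\begin{equation}\label{eq:poly}
\EE^\QQ|F|\le C(1+H(\QQ))\,\|F\|_{L^2(\WW)}.
\end{equation}

Let $D,\beta$ be continuous functions on $[0,T]$, with $D>0$ on $[0,T)$, and let $\phi>-1$. The agent pays $\xi$ to the principal, and their objectives are
\begin{align*}
J_a(\QQ,\xi)&:=\EE^\QQ\Big[-\xi+\int\big(DW\pi-\tfrac12\pi^2\big)\Big],\\
J_p(\QQ,\xi)&:=\EE^\QQ\Big[\xi+\int\big(\beta DW\pi-\tfrac\phi2\pi^2\big)\Big].
\end{align*}
The \emph{response} to $\xi$ is the maximizer of $J_a(\cdot,\xi)$ among those $\QQ\in\cU$ under which $\xi$ is integrable. If it exists, it is unique, since $H$ is strictly convex.\footnote{The contracts that we construct are bounded or quadratic, hence integrable under every $\QQ\in\cU$. Thus the convention on non-integrable payments does not affect the results.} The principal maximizes $J_p$ over all contracts that have a response, subject to $J_a\ge R_a$. Put
\[
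\lambda:=\frac{1+\beta}{1+\phi},\qquad u:=\pi-\lambda DW,\qquad L(\QQ):=\EE^\QQ\int u^2 .
\]
Then
\[
J_a+J_p=\frac{1+\phi}{2}\Big(\int t\lambda_t^2D_t^2\,dt-L(\QQ)\Big).
\]
Adding a constant to $\xi$ does not change the response. Hence, the principal sets $J_a=R_a$ and minimizes the \emph{loss} $L$ over all responses. We denote by
\[
L_r\le L_*\le L_q
\]
the infima of $L$ over the responses to randomized contracts, to contracts, and to quadratic contracts, respectively. The first best corresponds to $L=0$. Throughout,
\[
G_t:=\int_t^TD^2,\qquad N_t:=\int_t^T\lambda D^2 .
\]

\section{Relaxation of the problem}\label{se:relax}

We first describe the responses without reference to the contracts. Let $X$ be the contractible process, that is, $X=Z$, or $X=(Z,U)$ in the randomized case. For a continuous function $f$, put
\[
I_f(\QQ):=\EE^\QQ\int fW\,dZ,\qquad \Phi:=\eps^2H-I_D .
\]
Then $J_a(\QQ,\xi)=-\EE^\QQ\xi-\Phi(\QQ)$, and
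\begin{equation}\label{eq:LPhi}
L=2\Phi+2I_{(1-\lambda)D}+\int t\lambda_t^2D_t^2\,dt .
\end{equation}
Since $W$ is a Brownian motion under each $\QQ\in\cU$, H\"older's inequality gives
\begin{equation}\label{eq:ui}
\Big\|\int fW\,dZ\Big\|_{L^{3/2}(\QQ)}\le C(1+H(\QQ))^{1/2},
\end{equation}
with $C$ independent of $\QQ$. In particular, an upper bound on $\Phi$ implies an upper bound on $H$.

\begin{definition}
A measure $\QQ\in\cU$ is efficient if it minimizes $\Phi$ among the elements of $\cU$ that have the same law of $X$. A (possibly randomized) contract is smooth if it equals $f(X_{t_1},\dots,X_{t_m})$ with $f\in C_b^\infty$.
\end{definition}

Every response is efficient. The following lemma, proved in the Appendix, gives an approximate converse.

\begin{lemma}\label{le:eff}
For each $\QQ\in\cU$, there is a unique efficient measure with the same law of $X$. If $\QQ$ is efficient, there are responses $\QQ^n$ to smooth contracts such that $\QQ^n\to\QQ$ in total variation, $H(\QQ^n)\to H(\QQ)$ and $L(\QQ^n)\to L(\QQ)$.
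\end{lemma}

Consequently, $L_*$ and $L_r$ can be computed either over efficient measures or over responses to smooth contracts.

\smallskip

For $\QQ\in\cU$, we write $\EE=\EE^\QQ$, put $p_t:=\EE[\int_t^TD\pi\,|\,\cF_t]$, and define square integrable processes $S,K,\Theta$ by
\begin{equation}\label{eq:p}
dp=-D\pi\,dt+S\,dW+\eps(K-D)\,dB+\Theta\,dU .
\end{equation}
For a smooth contract, $p$ is the agent's marginal value of the signal, as in \cite{W11}, \cite{PST}, and $K$ is the derivative of his action with respect to the current signal. Let
\[
k_t:=\EE K_t,\qquad J_t:=\EE K_t^2 .
\]

\begin{lemma}\label{le:id}
Let $\QQ$ be efficient, let $h\in C^1([0,T])$ with $h_0=0$, and put
\[
\chi_t:=\int_0^th'\,dW-\frac1\eps\int_0^thK\,dB.
\]
Then, for a.e.\ $t$,
\begin{equation}\label{eq:id}
\EE S_t=\int_t^TJ,\qquad \EE[\pi_t\chi_t]=h_tk_t .
\end{equation}
If $\QQ$ is the response to a smooth contract, then $p_t$ is a function of $W_t$ and of $(X_s)_{s\le t}$.
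\end{lemma}
\begin{proof}
We treat smooth contracts here. The general case follows by the limit argument given in the Appendix. We may take $t_0=0$ and $t_m=T$. On each $[t_{i-1},t_i]$, consider
\begin{equation}\label{eq:hjb}
\partial_tv+\tfrac12\big(v_{ww}+\eps^2v_{zz}+v_{rr}\big)+\tfrac12a^2=0,\qquad a:=Dw+v_z .
\end{equation}
Here $(z,w,r)$ is the current value of $(Z,W,U)$, and $X_{t_1},\dots,X_{t_{i-1}}$ are parameters. The terminal condition is $-\xi$ at $T$. At $t_i<T$, it is the solution from the next interval, with the parameter $X_{t_i}$ equal to the current value of $X$.

Write $v=\frac12G_tw^2+\frac12\int_t^TG+\psi$. In the variables $\bar z=z+w\int_t^{t_i}D$, $w$, $r$, the function $\psi$ solves a uniformly parabolic equation. Its coefficients depend only on $t$, and its only lower-order term is $\frac12\psi_{\bar z}^2$. The maximum principle bounds $\psi$ and its gradient, and Duhamel's formula then bounds the higher derivatives. Thus, by backward induction, there is a classical solution $\psi$ that is $C_b^\infty$ in the space variables and parameters, uniformly in $t$.

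By It\^o's formula, $J_a(\QQ',\xi)=v(0,0,0,0)-\frac12\EE^{\QQ'}\int(\pi-a)^2$ for all $\QQ'\in\cU$. Since $a-DW$ is bounded, Girsanov's theorem provides a control with $\pi=a$, and this is the response. Differentiating \eqref{eq:hjb} once and twice in $w$, we see that, under the response, $v_w$ has drift $-D\pi$ and $v_{ww}$ has drift $-a_w^2$. Both processes are continuous and vanish at $T$. Hence $p=v_w$, $S=v_{ww}$ and $K=D+v_{wz}=a_w$. This proves the first identity in \eqref{eq:id} and the last assertion.

Let $\rho_t=\exp\big(\eps^{-2}\int_0^ta\,dZ-\frac12\eps^{-2}\int_0^ta^2\big)$ be the density of the response. If $W$ is shifted in the direction $h$, with $(Z,U)$ fixed, then the derivative of $a_t\rho_t$ is
\[
\Big(h_tK_t+\frac{a_t}{\eps}\int_0^thK\,dB\Big)\rho_t .
\]
By the Cameron--Martin formula, its $\WW$-expectation equals $\EE^\WW[a_t\rho_t\int_0^th'dW]$. We may differentiate under the expectation because $a_w$ is bounded. This is the second identity in \eqref{eq:id}.
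\end{proof}

Next, we introduce the relaxed problem, which is deterministic.

\begin{definition}
Let $\cK$ be the set of pairs of functions $(k,J)$ on $[0,T]$ with $J\in L^1$ and $k^2\le J$. For $(k,J)\in\cK$, define $\Gamma,\Delta,g$ by
\begin{equation}\label{eq:state}
\Gamma'=1-\frac{J\Gamma^2}{\eps^2},\quad\Gamma_0=0,\qquad
\Delta_t=\int_t^TJ-N_t,\qquad g=k-\lambda D-\frac{D\Delta}{G}.
\end{equation}
The relaxed problem is to minimize over $\cK$ the functional
\[
\Lambda(k,J):=\int\Big(\Gamma g^2+\frac{\eps^2(J-2kD+D^2)+\Delta^2}{G}\Big)\in[0,\infty].
\]
\end{definition}

If $h$ solves $\eps^2h''=Jh$ with $h_0=0$ and $h_0'=1$, then $\Gamma=h/h'$. It follows that
\begin{equation}\label{eq:var}
\frac1{\Gamma_t}=\min\Big\{\int_0^t\big(f'^2+\eps^{-2}Jf^2\big):\ f_0=0,\ f_t=1\Big\},
\end{equation}
with the minimum attained at $f=h/h_t$. In particular, $1/t\le1/\Gamma_t\le1/t+\eps^{-2}\int J$.

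\begin{proposition}\label{pr:loss}
Let $\QQ$ be efficient. Put $e:=p-NW$, and let $\eta$ solve
\begin{equation}\label{eq:eta}
d\eta=dW-\eps^{-2}\Gamma\,(J\eta\,dt+\eps K\,dB),\qquad\eta_0=0 .
\end{equation}
Then
\begin{equation}\label{eq:loss}
L(\QQ)=\Lambda(k,J)+\frac{e_0^2}{G_0}+\EE\int\Big(u-\frac{De}{G}-g\eta\Big)^2+\int\frac{\operatorname{Var}S+\EE\Theta^2}{G}.
\end{equation}
In particular, $L_r\ge\inf_\cK\Lambda$.
\end{proposition}
\begin{proof}
We have $e_t=\EE[\int_t^TDu\,|\,\cF_t]$ and
\begin{equation}\label{eq:e}
de=-Du\,dt+(S-N)\,dW+\eps(K-D)\,dB+\Theta\,dU .
\end{equation}
By the Cauchy--Schwarz inequality, $\EE e_t^2/G_t\le\EE\int_t^Tu^2\to0$ as $t\to T$. It\^o's formula for $e^2/G$ therefore gives
\begin{equation}\label{eq:loss0}
L(\QQ)=\frac{e_0^2}{G_0}+\EE\int\Big[\Big(u-\frac{De}{G}\Big)^2+\frac{(S-N)^2+\eps^2(K-D)^2+\Theta^2}{G}\Big].
\end{equation}
Apply Lemma \ref{le:id} with the function $h$ introduced before \eqref{eq:var}. Then $\eta=\chi/h'$ and $\EE\chi^2=hh'$, so $\EE\eta^2=\Gamma$. Moreover, $\EE S-N=\Delta$ and $\EE[u\chi]=h(k-\lambda D)$. By \eqref{eq:e},
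\[
\frac{d}{dt}\EE[e\chi]=-Dh(k-\lambda D)+h'\Delta-h(J-Dk)=(h\Delta)' .
\]
Thus $\EE[(u-De/G)\eta]=\Gamma g$, and hence
\[
\EE(u-De/G)^2=\Gamma g^2+\EE(u-De/G-g\eta)^2.
\]
Substituting this into \eqref{eq:loss0} gives \eqref{eq:loss}.
\end{proof}

\subsection{Solution to the relaxed problem}

The difference $J-k^2$ is the variance of $K$. The following assumption ensures that it vanishes at the optimum. It holds for every $\eps$ if $\lambda\ge1$.

\begin{ass}\label{ass}
$(1-\lambda_t)\,t\,G_t<\eps^2$ for all $t\in(0,T)$.
\end{ass}

\begin{theorem}\label{thm:relax}
The functional $\Lambda$ is convex. Under Assumption \ref{ass}, it has a unique minimizer in $\cK$, and this minimizer satisfies $J=k^2$. The function $k$ is continuous on $(0,T)$ and solves the boundary value problem given by \eqref{eq:state} and
\begin{gather}
\alpha'=\frac{2J\Gamma\alpha}{\eps^2}-g^2,\quad\alpha_T=0,\qquad b'=\frac{2(\Delta-\Gamma Dg)}{G},\quad b_0=0,\label{eq:adj}\\
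\Big(\frac{\eps^2}{G}+b-\frac{\alpha\Gamma^2}{\eps^2}\Big)k=\frac{\eps^2D}{G}-\Gamma g .\label{eq:foc}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Convexity.} The functions $g$ and $\Delta$ are affine in $(k,J)$, and $1/\Gamma_t$ is concave in $J$ by \eqref{eq:var}. Since $x^2/y$ is convex and non-increasing in $y>0$, the functional $\Lambda$ is convex. Two minimizers must have the same $\Delta$, because of the term $\Delta^2/G$. They then have the same $J$ and $\Gamma$, and the term $\Gamma g^2$ forces the same $k$.

\smallskip
\emph{Truncation.} The value $\Lambda_0:=\Lambda(D,D^2)$ is finite. Suppose that $\Lambda(k,J)\le\Lambda_0$. Since $J-2kD+D^2\ge(J/2-D^2)^+$, we have
\begin{equation}\label{eq:apriori}
\int_t^TJ\le2(1+\Lambda_0/\eps^2)\,G_t .
\end{equation}
This bounds $|\Delta|/G$ and $1/\Gamma_t-1/t$. Hence, there is a continuous function $M^0\ge D$ on $(0,T)$ such that, for all such pairs,
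\[
k^0:=\lambda D+\frac{D\Delta}{G}+\frac{\eps^2D}{G\Gamma}\qquad\text{satisfies}\qquad|k^0|<M^0 .
\]
Let $M\ge M^0$ be locally square integrable on $(0,T)$, and let $\cK_M:=\{(k,J)\in\cK:J\le M^2\}$.

By local weak compactness and Mazur's lemma, there is a minimizing sequence $(k^n,J^n)$ in $\cK_M$ that converges a.e.\ and has values at most $\Lambda_0$. Its limit $(k,J)$ is in $\cK_M$. Dominated convergence and \eqref{eq:apriori} give $\Delta^n\to\Delta$ on $(0,T]$. Also $\Gamma^n\to\Gamma$, because
\[
|\Gamma^n_t-\Gamma_t|\le\delta+T^2\eps^{-2}\int_\delta^t|J^n-J|,\qquad 0<\delta<t<T.
\]
By Fatou's lemma, $(k,J)$ minimizes $\Lambda$ over $\cK_M$.

\smallskip
\emph{First-order conditions.} For this minimizer, $g\in L^2$. Define $\alpha\ge0$ and $b$ by \eqref{eq:adj}, and put
\[
\sigma:=\frac{\eps^2}{G}+b-\frac{\alpha\Gamma^2}{\eps^2},\qquad y:=\frac{\eps^2D}{G}-\Gamma g=\Gamma(k^0-k).
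\]
Consider a feasible direction $(\delta k,\delta J)$ with compact support in $(0,T)$. The corresponding variations of the states are
\[
\delta\Delta_t=\int_t^T\delta J,\qquad
\delta\Gamma_t=-\frac1{\eps^2}\int_0^te^{-2\eps^{-2}\int_s^tJ\Gamma}\,\Gamma_s^2\,\delta J_s\,ds .
\]
By Fubini's theorem, the derivative of $\Lambda$ in this direction is $\int(\sigma\,\delta J-2y\,\delta k)$. So, for a.e.\ $t$, the point $(k_t,J_t)$ minimizes $\sigma_t\bar J-2y_t\bar k$ over $\bar k^2\le\bar J\le M_t^2$.

It follows that $J=k^2$ a.e.\ on $\{\sigma>0\}$, and that $k_t$ minimizes $\sigma_t^+\bar k^2-2y_t\bar k$ over $|\bar k|\le M_t$. Since $y=\Gamma(k^0-k)$, the latter is the first-order condition for minimizing $\sigma_t^+\bar k^2+\Gamma_t(\bar k-k_t^0)^2$ over the same interval. As $|k^0|<M$, we obtain
\begin{equation}\label{eq:k}
k=\frac{\Gamma k^0}{\Gamma+\sigma^+},\qquad y=\sigma^+k .
\end{equation}
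In particular, we may take $k,g,y$ to be continuous on $(0,T)$.

\smallskip
\emph{Positivity of $\sigma$.} Put $\gamma:=\Delta/G-\alpha\Gamma/\eps^2$. Differentiation, using \eqref{eq:state} and \eqref{eq:adj}, gives
\begin{align}
\sigma'&=\frac{y^2}{\eps^2}+2\gamma,\label{eq:sigma}\\
\gamma'&=\frac{Dk-J}{G}-\frac{gy}{\eps^2}-\frac{\alpha}{\eps^2}\Big(1+\frac{J\Gamma^2}{\eps^2}\Big)\le\frac{k(D-k)}{G}-\frac{gy}{\eps^2}.\label{eq:gamma}
\end{align}
Thus $\sigma\in C^1((0,T))$. We have $\sigma_0=\eps^2/G_0>0$. Since $\int_0^tD^2/G^2\le1/G_t$ and $g\in L^2$, we also have $|b_t|\le C(1+G_t^{-1/2})$. Hence $\sigma_t\to+\infty$ as $t\to T$.

Suppose that $\sigma$ is not everywhere positive. Then it has a global minimum at some $s\in(0,T)$, with $\sigma_s\le0$ and $\sigma_s'=0$. By \eqref{eq:k} and \eqref{eq:sigma}, $y_s=0$ and $\gamma_s=0$. Since $\alpha\ge0$, this implies $\Delta_s\ge0$. Assumption \ref{ass} and $\Gamma_s\le s$ now give
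\[
k_s=k_s^0\ge D_s\Big(\lambda_s+\frac{\eps^2}{sG_s}\Big)>D_s .
\]
The right-hand side of \eqref{eq:gamma} is therefore negative at $s$. So there is $c>0$ such that $\gamma_t\le-c(t-s)$ for $t>s$ close to $s$. On the other hand, $y_t=\sigma_t^+k_t=o(t-s)$. By \eqref{eq:sigma}, $\sigma'<0$ immediately to the right of $s$, which is a contradiction. Hence $\sigma>0$, $J=k^2$, and \eqref{eq:foc} holds.

\smallskip
\emph{Removal of the truncation.} By \eqref{eq:k} and $J=k^2$, the minimizer over $\cK_M$ belongs to $\cK_{M^0}$ for every $M$. Any $(\bar k,\bar J)\in\cK$ belongs to $\cK_M$ with $M^2=(M^0)^2+\bar J$. Thus the minimizer over $\cK_{M^0}$ is a minimizer over $\cK$.
\end{proof}

\section{Solution to the original problem}\label{se:sol}

In this section we show that the pairs $(k,k^2)$ correspond to quadratic contracts. The two lemmas below do not require Assumption \ref{ass}.

Let $k\in L^2$ satisfy $\Lambda(k,k^2)<\infty$. Consider the following linear system on $[0,T)$, which is driven by $Z$ alone:
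\begin{equation}\label{eq:sys}
\begin{split}
d\hat W&=\eps^{-2}k\Gamma\,\big(dZ-(k\hat W+n)\,dt\big),\qquad\hat W_0=0,\\
dq&=(k-D)\,dZ-kn\,dt,\qquad q_0=0,\\
n&=Dq/G-g\hat W .
\end{split}
\end{equation}
Define
\begin{equation}\label{eq:xi}
\xi^k:=\frac12\int tk_t^2\,dt-R_a-\int n\,dZ+\frac12\int n^2\,dt .
\end{equation}

\begin{lemma}\label{le:impl}
The contract $\xi^k$ is well defined and quadratic. It has a response $\QQ^k$, whose action is $\pi=kW+n$. Moreover, $J_a(\QQ^k,\xi^k)=R_a$ and $L(\QQ^k)\le\Lambda(k,k^2)$.
\end{lemma}
\begin{proof}
Start from a Brownian motion $(B,W,U)$. Define $\eta$ by \eqref{eq:eta} with $K=k$, so that $\EE\eta^2=\Gamma$. Define $e$ and $u$ on $[0,T)$ by
\begin{equation}\label{eq:closed}
de=-Du\,dt+\Delta\,dW+\eps(k-D)\,dB,\quad e_0=0,\qquad u=De/G+g\eta .
\end{equation}
By It\^o's formula, $\EE\int_0^tu^2+\EE e_t^2/G_t\le\Lambda(k,k^2)$ for all $t<T$. Hence $\EE\int u^2\le\Lambda(k,k^2)$, and $e$ extends continuously to $T$ with $e_T=0$. Put
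\[
\pi:=\lambda DW+u,\quad Z_t:=\int_0^t\pi+\eps B_t,\quad\hat W:=W-\eta,\quad q:=e-\Delta W .
\]
Substitution shows that \eqref{eq:sys} holds, that $\pi=kW+n$, and that $q_T=0$.

Let $\QQ^k$ be the law of $(Z,W,U)$. The drift $\pi$ is square integrable and is a progressive functional of $(Z,W)$. So $\QQ^k\in\cU$, with action $\pi$ (see \cite[Chapter 7]{LS}). Two Gaussian measures are either equivalent or singular \cite{Bog}, so $\QQ^k\sim\WW$. Thus, $\WW$-a.s., the solution of \eqref{eq:sys} satisfies $q_T=0$ and $\int(n^2+q^2)<\infty$. This solution is Gaussian under $\WW$, so Fernique's theorem \cite{Bog} gives $\EE^\WW\int(n^2+q^2)<\infty$. Hence $\xi^k$ is a quadratic contract. By \eqref{eq:poly}, $\EE^\QQ\int(n^2+q^2)<\infty$ for every $\QQ\in\cU$.

Now take any $\QQ\in\cU$, with action $\pi$. Since $q_0=q_T=0$, integration by parts gives
\[
\EE^\QQ\int W\big((k-D)\pi-kn\big)=\EE^\QQ\int W\,dq=-\EE^\QQ\int q\,dW=0 .
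\]
Using this identity and completing the square, we obtain
\[
J_a(\QQ,\xi^k)=R_a-\tfrac12\,\EE^\QQ\int(\pi-kW-n)^2 .
\]
Thus $\QQ^k$ is the response to $\xi^k$.
\end{proof}

\begin{lemma}\label{le:quad}
$L_q=\inf_{k\in L^2}\Lambda(k,k^2)$.
\end{lemma}
\begin{proof}
Lemma \ref{le:impl} gives ``$\le$''. For the converse, let $\QQ$ be the response to a quadratic contract $\xi$. Let $\QQ'$ be the Gaussian law with the same mean and covariance. Comparing the finite-dimensional marginals, we get $H(\QQ')\le H(\QQ)$. Under $\QQ'$, the increments of $(W,U)$ are uncorrelated with the past, so $\QQ'\in\cU$. By \eqref{eq:poly}, $\xi$ and $\int DW\,dZ$ have the same expectations under $\QQ$ and $\QQ'$. Since the response is unique, $\QQ=\QQ'$.

As $\QQ$ is Gaussian, the operators $\EE[\,\cdot\,|\cF_t]$ preserve the closed linear span of the constants and the coordinates. This span contains $\int_0^t\pi$, which is an $L^2$-limit of sums $\sum_i\EE[Z_{s_{i+1}}-Z_{s_i}|\cF_{s_i}]$. Hence it contains $B_t$ and $p_t+\int_0^tD\pi$. These two martingales are therefore jointly Gaussian, and their covariation $\eps\int_0^t(K-D)$ is deterministic. So $J=k^2$, and Proposition \ref{pr:loss} gives $L(\QQ)\ge\Lambda(k,k^2)$.
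\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $k$ be given by Theorem \ref{thm:relax}. Then
\[
L_r=L_*=L_q=\Lambda(k,k^2),
\]
and the quadratic contract \eqref{eq:xi} is optimal among all contracts, randomized or not. Every optimal contract induces the same response $\QQ^k$, whose action is $\pi=kW+n$.
\end{theorem}
\begin{proof}
Proposition \ref{pr:loss} and Lemma \ref{le:impl} give
\[
\Lambda(k,k^2)\le L_r\le L_*\le L_q\le L(\QQ^k)\le\Lambda(k,k^2).
\]
Let $\QQ$ be the response to any optimal contract. By \eqref{eq:loss}, its pair of moments minimizes $\Lambda$, and all the other terms in \eqref{eq:loss} vanish. Therefore $K=k$, $S-N=\Delta$, $\Theta=0$, $e_0=0$ and $u=De/G+g\eta$. Thus \eqref{eq:closed} holds under $\QQ$. This determines the law of $(Z,W,U)$, so $\QQ=\QQ^k$.
\end{proof}

\begin{remark}
Under the optimal contract, the agent receives $n_t$ per unit of output. This rate is linear in two statistics of the past output. The first one, $\hat W_t$, is the principal's Kalman estimate of the signal, with error variance $\Gamma_t$. The second one, $q_t$, is the marginal value of the signal promised to an agent with $W_t=0$. The feedback term $Dq/G$ steers $q$ to zero at time $T$, which is how the measurability constraint of \cite{AN} is met.
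\end{remark}

\section{Brokerage fees based on order flow}\label{se:broker}

In the brokerage model of \cite{AN}, $Z$ is the client's inventory, $\pi$ is his trading rate, and the price $P$ has drift $W$. The client and the broker maximize, respectively,
\[
\EE\Big[-\xi+\int Z\,dP-\phi_a\int\pi^2\Big]\qquad\text{and}\qquad\EE\Big[\xi-\phi_p\int\pi^2\Big].
\]
We take $\phi_a>0$ and $\phi_p>-\phi_a$, and put $\lambda:=\phi_a/(\phi_a+\phi_p)$.

If the fee may be any measurable function of $(P,Z)$, the problem has a simple solution. The fee $c+(1-\lambda)\int Z\,dP$ makes the client's objective equal to $\lambda$ times the joint surplus, less $c$. So it attains the first best. The private signal becomes costly when the broker cannot share in the client's profits. We therefore consider fees that do not depend on $P$. Unlike \cite{AN}, we impose no bounds on $\pi$.

Note that $\EE\int Z\,dP=\EE\int(T-t)W_t\pi_t\,dt$. Dividing both objectives by $2\phi_a$, we obtain the model of Section \ref{se:form}, with
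\[
D_t=\frac{T-t}{2\phi_a},\qquad\beta=0,\qquad\phi=\frac{\phi_p}{\phi_a},\qquad\max_t\,tG_t=\frac{9T^4}{1024\,\phi_a^2}.
\]
By Theorem \ref{thm:main}, the fee \eqref{eq:xi}, measured in units of $2\phi_a$, is optimal whenever
\[
\phi_p\le0\qquad\text{or}\qquad\eps>\frac{3T^2}{32\,\phi_a}\sqrt{\frac{\phi_p}{\phi_a+\phi_p}} .
\]
The second main result shows that quadratic fees are not optimal if $\phi_p>0$ and the noise is small.

\begin{theorem}\label{thm:small}
In the above model, let $\phi_p>0$. There are $c,C,\eps_0>0$, depending only on $(T,\phi_a,\phi_p)$, such that, for all $\eps<\eps_0$,
\begin{gather*}
c\big(\eps^2\log\tfrac1\eps\big)^{2/3}\le L_q\le C\big(\eps^2\log\tfrac1\eps\big)^{2/3},\\
c\,\eps^{3/2}\le L_*\le C\eps^{10/7},\qquad c\,\eps^{3/2}\le L_r\le C\eps^{3/2}.
\end{gather*}
In particular, $L_q/L_*\to\infty$ as $\eps\to0$.
\end{theorem}

The proof occupies the rest of this section. Multiplying $Z,\pi,\eps,D$ by $2\phi_a$, we may assume that $D_t=T-t$, so that $G=D^3/3$. The constant $\lambda$ lies in $(0,1)$. We take $\eps$ small, and we write $c,C$ for positive constants that depend only on $(T,\lambda)$. The notation $x\asymp y$ means $cy\le x\le Cy$. Let $I:=[T/4,T/2]$.

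\subsection{Quadratic fees}

We use Lemma \ref{le:quad}. Put $\tau:=(\eps^2\log\frac1\eps)^{1/3}$.

\emph{Lower bound.} Let $\kappa:=k-\lambda D=g+D\Delta/G$. Then $\int_I(\Gamma\kappa^2+\Delta^2)\le C\Lambda(k,k^2)$. It suffices to show that each interval $[s,s+\tau]\subset I$ contributes at least $c\tau^3$ to this integral.

Suppose that $\int_s^{s+\tau}\Gamma\kappa^2\le\tau^3/12$, since otherwise there is nothing to prove. The function $r:=2\Gamma\kappa^2/\eps^2$ then satisfies
\[
\int_s^{s+\tau}r\le\tfrac16\log\tfrac1\eps,\qquad\Gamma'\ge1-\frac{2T^2\Gamma^2}{\eps^2}-r\Gamma .
\]
So $\Gamma_t\exp(\int_s^tr)$ has derivative at least $1/2$ whenever it is below $\eps/(2T)$. Hence $\Gamma\ge c\eps^{7/6}$ on $[s+\eps/T,s+\tau]$. On this interval, $\int\kappa^2\le C\eps^{5/6}\log\frac1\eps=o(\tau)$. Since
\[
\Delta'=\lambda(1-\lambda)D^2-2\lambda D\kappa-\kappa^2,
\]
the function $\Delta$ differs there by $o(\tau)$ from a function with slope at least $c$. Thus $\int_s^{s+\tau}\Delta^2\ge c\tau^3$, and $L_q\ge c\tau^2$.

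\smallskip
\emph{Upper bound.} Change $\tau$ by a bounded factor so that $m:=T/\tau$ is an integer, and let $t_i:=i\tau$. Take $k=D$ on $(t_{m-1},T]$. On $[0,t_{m-1}]$, take $k\ge0$ with
\[
k^2=\lambda^2D^2+\frac{\lambda(1-\lambda)}{\eps^2}\sum_{i=1}^{m-1}(G_{t_{i-1}}-G_{t_i})\,\mathbf 1_{[t_i-\eps^2,t_i]} .
\]
Then $\Delta_{t_i}=(1-\lambda)\tau^3/3$ for $i<m$, and $|\Delta|\le C\tau D^2$ on $[0,T]$. Hence
\[
\int\frac{\Delta^2}{G}\le C\tau^2,\qquad\eps^2\int\frac{(k-D)^2}{G}\le C\eps^2\log\tfrac1\eps .
\]
Outside the intervals $[t_i-\eps^2,t_i]$, we have $|g|\le C\tau$. On each of them, $|g|\le k+C\tau$ and $1/T\le1/\Gamma\le C/\eps^2$, so that
\[
\int_{t_i-\eps^2}^{t_i}\Gamma k^2=\eps^2\int_{t_i-\eps^2}^{t_i}\Big(\frac1\Gamma-(\log\Gamma)'\Big)\le C\eps^2\log\tfrac1\eps\le C\tau^3 .
\]
Summing over $i$ gives $L_q\le C\tau^2$.

\subsection{A lower bound for all randomized fees}

By Lemma \ref{le:eff}, it suffices to consider the response $\QQ$ to a smooth randomized contract. We may assume that $L:=L(\QQ)\le\eps^{3/2}$. The idea is that, under the first-best action, a short bump in $W$ has the same effect on $Z$ as a shock to $B$. A fee can tell them apart only if the action differs from the first best.

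\smallskip
\emph{Step 1: $k$ is close to $\lambda D$.} By Proposition \ref{pr:loss}, $\int(\Gamma g^2+\Delta^2)\le CL$. Since $\Delta_t+N_t=\int_t^TJ$ is non-increasing, it follows that $\int_{T/8}^TJ\le C$. Then \eqref{eq:var}, with $f$ vanishing on $[0,T/8]$, gives $1/\Gamma_{T/4}\le C/\eps^2$. Integrating $(1/\Gamma)'=J/\eps^2-1/\Gamma^2$, we get $\int_I\Gamma^{-2}\le C/\eps^2$, and so $\int_I\Gamma^{-1}\le C/\eps$. Therefore
\begin{equation}\label{eq:kclose}
\int_I|k-\lambda D|\le\int_I\big(|g|+C|\Delta|\big)\le C\sqrt{L/\eps}\le C\eps^{1/4}.
\end{equation}

\emph{Step 2: an inequality on short intervals.} Fix $[t,t+\eps]\subset I$. In this step, all integrals are over $[t,t+\eps]$. Put $h(s):=\min(s-t,t+\eps-s)^+$ and
\begin{gather*}
m(t):=\EE\int\big(u^2+(S-N)^2+\eps^2(K-D)^2+\Theta^2\big),\\
\zeta:=\int h'\,dW-\eps^{-2}\int h\lambda D\,(dZ-\lambda DW\,ds).
\end{gather*}
Let $\cG$ be generated by $\cF_t$, $W_{t+\eps}$ and $(Z_s,U_s)_{s\le t+\eps}$. Let $\QQ^0$ be the Gaussian control with $\pi=\lambda DW$. Under $\QQ^0$, the variable $\zeta$ is centered, with variance $\nu\le C\eps$. It is uncorrelated with every $Z_s$ and $U_s$, and its covariance with $W_s$ is $h(s)$. So it is independent of $\cG$.

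Consequently, for every bounded $\cG$-measurable $F$, we have $\EE^{\QQ^0}[\exp(F\zeta-\nu F^2/2)|\cF_t]=1$. The entropy inequality, applied conditionally on $\cF_t$, gives
\[
\EE\big[F\zeta-\nu F^2/2\big]\le\frac1{2\eps^2}\,\EE\int u^2 .
\]
Letting $F$ tend to $\EE[\zeta|\cG]/\nu$ by truncation, we obtain $\EE[(\EE[\zeta|\cG])^2]\le Cm(t)/\eps$. By the Cauchy--Schwarz inequality, the same bound holds with $\zeta$ replaced by
\[
\bar\zeta:=\zeta+\eps^{-2}\int h\lambda Du\,ds=\int h'\,dW-\frac1\eps\int h\lambda D\,dB .
\]
By Lemma \ref{le:id}, $e_{t+\eps}-e_t$ is $\cG$-measurable. By \eqref{eq:e}, its second moment is at most $Cm(t)$. Hence $\EE[(e_{t+\eps}-e_t)\bar\zeta]\le Cm(t)/\sqrt\eps$. Computing the left-hand side from \eqref{eq:e}, and using $|\EE[\bar\zeta\int Du]|\le C\eps\sqrt{m(t)}$, we find
\begin{equation}\label{eq:window}
\int h'\Delta+\int h\lambda D(D-k)\le C\big(m(t)/\sqrt\eps+\eps\sqrt{m(t)}\big).
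\end{equation}

\emph{Step 3: averaging.} Fix a smooth probability density $\omega$ with compact support in the interior of $I$. Multiply \eqref{eq:window} by $\eps^{-2}\omega(t)$ and integrate in $t$. This replaces $h$ by
\[
\omega_\eps(s):=\eps^{-2}\int_0^\eps\omega(s-x)\min(x,\eps-x)\,dx .
\]
These functions are supported in $I$, are bounded in $C^1$, and converge uniformly to $\omega/4$. By \eqref{eq:loss0}, $\int\omega(t)m(t)\,dt\le C\eps L$. Thus
\[
\int\omega_\eps'\Delta+\int\omega_\eps\lambda D(D-k)\le C\big(L\eps^{-3/2}+\eps^{1/4}\big).
\]
By Step 1, the left-hand side is $\frac14\lambda(1-\lambda)\int\omega D^2+o(1)$ as $\eps\to0$, uniformly in the contract. Hence $L_*\ge L_r\ge c\eps^{3/2}$.

\subsection{Fees that elicit quantized reports}

Let $\tau=T/m\ge\eps$, with an integer $m\ge2$, and let $\theta\in(0,1]$. We will prove that
\begin{equation}\label{eq:upper}
L_r\le C\Big[\frac{\tau^2}{\theta}+\eps^2\log\frac1\eps+\frac{\theta\eps^{5/2}}{\tau^{3/2}}\Big(1+\sqrt{\frac{\theta\eps}{\tau}}\,\log\frac1\eps\Big)\Big],
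\end{equation}
and that the same bound holds for $L_*$ if $\theta=1$. The choice $\theta=1$, $\tau\asymp\eps^{5/7}$ then gives $L_*\le C\eps^{10/7}$. The choice $\theta=\sqrt\eps$, $\tau\asymp\eps$ gives $L_r\le C\eps^{3/2}$.

We construct a control in which, once per period of length $\tau$ and with probability $\theta$, the client reports his signal on a grid of mesh $\sqrt\tau$. We estimate its loss and show that it is almost efficient. Lemma \ref{le:eff} then supplies the fees. We take $X=Z$ if $\theta=1$, and $X=(Z,U)$ otherwise.

\smallskip
\emph{Step 1: the construction.} Let $\delta\in(0,\tau/4)$ be small. Below, $o(1)$ refers to $\delta\to0$, with the other parameters fixed. For $1\le i<m$, put $t_i:=i\tau$, $D_i:=T-t_i$ and $V_i:=(t_i,t_i+2\delta]$. Let $V:=\bigcup_iV_i$ and $O:=[0,T]\setminus V$. Let $k=\lambda D$ on $[0,t_{m-1}]$ and $k=D$ afterwards. Define
\[
w_i:=\lambda(1-\lambda)\int_{t_{i-1}}^{t_i}\frac{D^2}{G}\asymp\frac{\tau}{D_i},\qquad
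v_i:=\frac{\eps^2\theta}{w_iG_{t_i+2\delta}}\asymp\frac{\eps^2\theta}{\tau D_i^2}.
\]
Let $P_i(j|x)$ be the probability distribution on $j\in\mathbb Z$ that is proportional to $\exp(-(j\sqrt\tau-x)^2/(2v_i))$. Let $E_j$ be the interval of length $\sqrt\tau$ centered at $j\sqrt\tau$. Then
\begin{equation}\label{eq:P}
P_i(j|x)\le e^{-\operatorname{dist}(x,E_j)^2/(2v_i)},\qquad\sum_j(j\sqrt\tau-x)^2P_i(j|x)\le C(\tau+v_i).
\end{equation}
For the first bound, compare $j$ with the grid point nearest to $x$. The second bound follows from the first if $v_i\le\tau$, and by comparing sums with integrals otherwise.

We define the following functions of $X$, recursively in time.
\begin{itemize}
\item $A_i\in\{0,1\}$ is a function of $U_{t_i+\delta}-U_{t_i}$ with mean $\theta$. If $\theta=1$, then $A_i\equiv1$.
\item $\hat W_i$ is the Kalman--Bucy estimate of $W_{t_i}$ from the observation $\mathbf 1_O(dZ-DY\,dt)$ on $[0,t_i]$, computed as if this observation were $\mathbf 1_O(kW\,dt+\eps\,dB)$. Its error variance in that model is $\Gamma_i$.
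\item $\mu_i(j)$ is the integral of $P_i(j|\cdot)$ against the normal law $\mathcal N(\hat W_i,\Gamma_i)$.
\item Partition $\RR$ into consecutive intervals, indexed by $\mathbb Z$, whose $\mathcal N(0,\eps^2\delta)$-probabilities are $\mu_i(j)$. The report $j_i$ is the index of the interval that contains $Z_{t_i+2\delta}-Z_{t_i+\delta}$.
\item $Y_0=0$ and $dY=(k-D)G^{-1}(dZ-DY\,dt)$ on $O$. On $V_i$, the process $Y$ is constant, except for a jump at $t_i+2\delta$ of size
\[
w_i\big[\hat W_i+(A_i/\theta)(j_i\sqrt\tau-\hat W_i)\big].
\]
\end{itemize}
With $a:=kW+DY$, let $\QQ_\delta$ have the $\WW$-density
\[
\rho:=\exp\Big(\frac1{\eps^2}\int_Oa\,dZ-\frac1{2\eps^2}\int_Oa^2\Big)\prod_i\Big(\frac{P_i(j_i|W_{t_i})}{\mu_i(j_i)}\Big)^{A_i}.
\]
Each successive factor is adapted and has mean one given the past of $Z$ and the whole path of $(W,U)$. Hence $(W,U)$ remains an $\FF$-Brownian motion under $\QQ_\delta$, and $\pi=a$ on $O$. Given $W$, the pairs $(A_i,A_ij_i)$ are independent, and $j_i$ has law $P_i(\cdot|W_{t_i})$ on $\{A_i=1\}$.

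In Steps 2 and 3 we work under $\QQ_\delta$. The observation used by the filter then has the assumed form. So $\hat W_i$ is a centered Gaussian variable, and $W_{t_i}$ has law $\mathcal N(\hat W_i,\Gamma_i)$ given $\hat W_i$. The increasing function $\eps/(\lambda D)$ is a supersolution of the Riccati equation for $\delta=0$. Thus, for small $\delta$,
\begin{equation}\label{eq:s}
s_i^2:=\Gamma_i+v_i\le C\Big(\frac{\eps}{D_i}+\frac{\eps^2\theta}{\tau D_i^2}\Big).
\end{equation}

\emph{Step 2: the cost of the reports.} Given $\hat W_i$ and $A_i=1$, the report has law $\mu_i$. Let $\hat\jmath$ be the index with $\hat W_i\in E_{\hat\jmath}$. By Jensen's inequality,
\[
-\sum_j\mu_i(j)\log\mu_i(j)\le2\log\sum_j\sqrt{\mu_i(j)}\le2\sum_{j\ne\hat\jmath}\sqrt{\mu_i(j)} .
\]
By \eqref{eq:P} and the Gaussian tail bound, $\mu_i(j)\le3\exp(-\operatorname{dist}(\hat W_i,E_j)^2/(8s_i^2))$. So the expectation of the last sum is at most
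\[
C\sum_jf\big((j+\tfrac12)\sqrt\tau\big),\qquad f(x):=\EE\, e^{-(\hat W_i-x)^2/(16s_i^2)} .
\]
The function $f$ is even and decreases on $\RR_+$. Hence this expression is at most $C\tau^{-1/2}\int_\RR f\le Cs_i/\sqrt\tau$. Since $P_i\le1$, we conclude that
\begin{equation}\label{eq:info}
\frac12\,\EE\int_{V_i}\pi^2=\eps^2\,\EE\Big[A_i\log\frac{P_i(j_i|W_{t_i})}{\mu_i(j_i)}\Big]\le\frac{C\eps^2\theta s_i}{\sqrt\tau}.
\end{equation}

\emph{Step 3: the cost between the reports.} On $O$, we have $u=DY$ before $t_{m-1}$, and $u=DY+(1-\lambda)DW$ afterwards. For $t\in O$, put $O_t:=O\cap[0,t\wedge t_{m-1}]$. Then
\begin{align*}
Y_t={}&\Big[\sum_{t_i<t}w_iW_{t_i}-\lambda(1-\lambda)\int_{O_t}\frac{D^2}{G}W\Big]\\
&-\eps(1-\lambda)\int_{O_t}\frac DG\,dB+\sum_{t_i<t}w_i(R_i+R_i'),
\end{align*}
where
\[
R_i:=(A_i/\theta)(j_i\sqrt\tau-W_{t_i}),\qquad R_i':=(A_i/\theta-1)(W_{t_i}-\hat W_i).
\]
Up to $o(1)$, the bracket consists of one independent centered term for each complete period, with variance at most $\tau w_i^2$, and of an integral over the current period. So its second moment is at most $C\tau\sum_{t_i<t}w_i^2+C\tau^2/D_t^2+o(1)$.

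The variables $R_i'$ are orthogonal, with $\EE R_i'^2\le\Gamma_i/\theta$. By \eqref{eq:P}, $\EE R_i^2\le C(\tau+v_i)/\theta$. Given $W$, the $R_i$ are independent, with means $r_i(W_{t_i})$, where $r_i$ is odd and $\sqrt\tau$-periodic, and $r_i^2\le C(\tau+v_i)$. Such a function has no constant Fourier coefficient. So the heat semigroup at time $l\tau$, $l\ge1$, multiplies its supremum norm by at most $Ce^{-l}$. Thus
\[
|\EE R_iR_{i+l}|\le Ce^{-l}(\tau+v_i)^{1/2}(\tau+v_{i+l})^{1/2}.
\]
Hence the last sum in $Y_t$ has second moment at most $C\theta^{-1}\sum_{t_i<t}w_i^2(\tau+s_i^2)$.

Multiply these bounds by $D_t^2$, integrate, and use $G_{t_i}w_i^2\le C\tau^2D_i$. Together with \eqref{eq:info}, this shows that $\QQ_\delta\in\cU$, with entropy bounded as $\delta\to0$, and that
\[
\limsup_{\delta\to0}L(\QQ_\delta)\le C\Big[\tau^2+\eps^2\log\frac1\eps+\frac{\tau^2}{\theta}\sum_iD_i(\tau+\bar s_i^2)+\frac{\eps^2\theta}{\sqrt\tau}\sum_i\bar s_i\Big],
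\]
where $\bar s_i^2$ is the right-hand side of \eqref{eq:s}. Since $\sum_iD_i^{-1/2}\le C/\tau$ and $\sum_iD_i^{-1}\le(C/\tau)\log\frac1\eps$, this is bounded by the right-hand side of \eqref{eq:upper}.

\smallskip
\emph{Step 4: $\QQ_\delta$ is almost efficient.} Put $q:=GY$. Then $q_0=q_T=0$, since $Y$ is constant after $t_{m-1}+2\delta$. On $O$, we have $dq=(k-D)\,dZ-kDY\,dt$. On $V_i$, we have $dq=-D^2Y\,dt$, apart from the final jump
\[
d_i:=\frac{\eps^2}{v_i}\big[A_ij_i\sqrt\tau+(\theta-A_i)\hat W_i\big].
\]
Let $\Psi:=\eps^2\log\rho-\int DW\,dZ$. Expanding the squares in $\log\rho$ gives
\[
\Psi=F_1(X)+F_2(W,U)+\int_OW\,dq+\sum_i\frac{\eps^2}{v_i}A_ij_i\sqrt\tau\,W_{t_i}-\int_VDW\,dZ,
\]
where $F_1$ and $F_2$ are $\QQ_\delta$-integrable by Steps 2 and 3. Integration by parts in $W_Tq_T=0$ turns this into
\begin{align*}
\Psi={}&F_1(X)+F_2(W,U)-\int q\,dW-\sum_i\frac{\eps^2}{v_i}(\theta-A_i)\hat W_iW_{t_i}\\
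&+\int_VD^2YW\,dt-\int_VDW\,dZ-\sum_id_i\,(W_{t_i+2\delta}-W_{t_i}).
\end{align*}
Let $\bar\QQ_\delta$ be the efficient measure with the same law of $X$ as $\QQ_\delta$. Since $\Phi(\bar\QQ_\delta)\le\Phi(\QQ_\delta)$, its entropy is bounded as $\delta\to0$. The variables $Y_t,\hat W_i,d_i$ are functions of $X$, so their second moments are bounded under both measures.

In the first line, $F_1$ and $F_2$ have the same means under both measures, and the other two terms have mean zero. By the Cauchy--Schwarz inequality, the second line has mean $o(1)$ under both measures. Since $\Phi(\QQ)=\eps^2H(\QQ|\QQ_\delta)+\EE^\QQ\Psi$ for these two measures,
\[
0\ge\Phi(\bar\QQ_\delta)-\Phi(\QQ_\delta)=\eps^2H(\bar\QQ_\delta|\QQ_\delta)+o(1).
\]
By Pinsker's inequality, $\bar\QQ_\delta-\QQ_\delta\to0$ in total variation. Then \eqref{eq:LPhi} and \eqref{eq:ui} give $L(\bar\QQ_\delta)\le L(\QQ_\delta)+o(1)$. Lemma \ref{le:eff} now yields \eqref{eq:upper}, and it yields the same bound for $L_*$ if $\theta=1$. This completes the proof of Theorem \ref{thm:small}. \qed

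\section{Appendix}

\emph{Proof of Lemma \ref{le:eff}.}
The set $\cU$ is convex. By the Dunford--Pettis theorem, the sublevel sets of $H$ in $\cU$ are sequentially compact for setwise convergence. On these sets $H$ is lower semicontinuous, and $I_f$ is continuous by \eqref{eq:ui}. As $\Phi$ is strictly convex, the first assertion follows.

Let $\QQ$ be efficient. Choose smooth contracts $f_1,f_2,\dots$ whose expectations determine the law of $X$. Let $\QQ^n$ minimize
\[
\QQ'\mapsto\Phi(\QQ')+n\sum_{i\le n}\big(\EE^{\QQ'}f_i-\EE^\QQ f_i\big)^2
\]
over $\cU$. Since $\Phi$ is convex, the first-order condition says that $\QQ^n$ is the response to the smooth contract $2n\sum_{i\le n}(\EE^{\QQ^n}f_i-\EE^\QQ f_i)f_i$.

The minimal value is at most $\Phi(\QQ)$, and $\Phi$ is bounded below. So every limit point of $(\QQ^n)$ has the same law of $X$ as $\QQ$ and no larger value of $\Phi$. It must therefore equal $\QQ$. Hence $\QQ^n\to\QQ$ setwise and $\Phi(\QQ^n)\to\Phi(\QQ)$, which gives the convergence of $H$ and $L$. Finally, with $\tilde\QQ^n:=(\QQ^n+\QQ)/2$, lower semicontinuity gives
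\[
H(\QQ^n|\tilde\QQ^n)+H(\QQ|\tilde\QQ^n)=H(\QQ^n)+H(\QQ)-2H(\tilde\QQ^n)\to0 .
\]
Pinsker's inequality yields convergence in total variation. \qed

\medskip
\noindent\emph{End of the proof of Lemma \ref{le:id}.}
Let $\QQ^n$ be as in Lemma \ref{le:eff}, and let $\rho^n,\rho$ be the density processes. For random elements of a Hilbert space, write $F^n\Rightarrow F$ if $\sqrt{\rho_T^n}\,F^n\to\sqrt{\rho_T}\,F$ in $L^2(\WW)$. This implies the convergence of means and of inner products, taken under $\QQ^n$ and $\QQ$ respectively. We use two standard facts.
\begin{itemize}
\item[(i)] If $F^n\to F$ in $\QQ$-probability and $\EE^{\QQ^n}\|F^n\|^2\to\EE^\QQ\|F\|^2<\infty$, then $F^n\Rightarrow F$. This follows from the lemmas of Fatou and Riesz--Scheff\'e.
\item[(ii)] If the terminal values of $\WW$-martingales converge in $L^1(\WW)$, then the martingales converge uniformly in probability, and their integrands converge in $L^2([0,T])$ in probability.
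\end{itemize}

We have $d\rho=\eps^{-2}\rho\pi\,dZ$, and $\inf_t\rho_t>0$ holds $\QQ$-a.s. By (ii), $\pi^n\to\pi$ in $L^2([0,T])$ in $\QQ$-probability. The entropies converge, so $\pi^n\Rightarrow\pi$ by (i). Hence $F^n:=\int D\pi^n\Rightarrow F:=\int D\pi$, and $\rho_T^nF^n\to\rho_TF$ in $L^1(\WW)$.

Apply (ii) and It\^o's formula to $\EE^{\QQ^n}[F^n|\cF_t]=\EE^\WW[\rho_T^nF^n|\cF_t]/\rho_t^n$. This shows that
\[
\big(S^n,\eps(K^n-D),\Theta^n\big)\to\big(S,\eps(K-D),\Theta\big)
\]
in $L^2([0,T])$ in $\QQ$-probability. The expected squared norms are the variances of $F^n$ and $F$, and these converge. By (i), $(S^n,K^n)\Rightarrow(S,K)$. In particular, $\EE^{\QQ^n}S^n\to\EE^\QQ S$, $k^n\to k$ and $J^n\to J$ in $L^1([0,T])$. This gives the first identity in \eqref{eq:id}.

Next, the processes $\chi_t^n=\int_0^th'dW-\eps^{-2}\int_0^thK^n(dZ-\pi^n\,ds)$ converge to $\chi$ uniformly in $\QQ$-probability. Their second moments $\int_0^t(h'^2+\eps^{-2}h^2J^n)$ converge to those of $\chi$, uniformly in $t$. By (i), $\chi^n\Rightarrow\chi$ as elements of $L^2([0,T])$. Thus $\EE^{\QQ^n}[\pi^n\chi^n]\to\EE^\QQ[\pi\chi]$ in $L^1([0,T])$, which gives the second identity. \qed

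\end{document}
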